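# Delay Optimal Multi-User Scheduling Over Markov Channels with Power Constraints: How Much Spare Bandwidth Is Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $N$ statistically identical users with Bernoulli($\theta$) arrivals, independent ergodic finite-state Markov channels and individual average power budgets. In each slot at most $M=N\theta+m$ users may send one packet each. When $N\to\infty$ and the spare bandwidth $m$ tends to a positive constant, we prove that the optimal delay-power tradeoff converges to the single-link curve averaged against an exponential law. If the budget lies inside a linear segment of that curve, sharing adds a delay of at most $e^{-cm}$ for all large $m$, uniformly in $N$. Thus $O(\ln(1/\delta))$ spare subchannels bring any number of users within $\delta$ of the delay of dedicated links. For $m\to\infty$ we find the exact exponent when $m=o(N)$ and the exact prefactor when $m=o(N^{1/3})$. In the latter range the optimal loss at a vertex of the curve is of order $1/m$, and truncating the single-link optimal policy loses at least this order at every budget.

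**Index Terms**—Cross-layer control, delay-power tradeoff, multi-user scheduling, heavy traffic, restless bandits.

## I. Introduction

Battery-powered devices save energy by holding packets until their channels improve. When many devices share a band, they must also wait for one another. A network designer needs to know how much bandwidth beyond the offered load makes this second wait negligible.

The single link is well studied. Berry and Gallager [1] analyzed its delay-power tradeoff, and threshold policies and piecewise linear tradeoff curves were obtained in [2]–[4]. Zhan, Tang and Wang [5] treated Markov channels and left multi-user scheduling under a bandwidth constraint open.

The usual approach to such problems relaxes the bandwidth constraint [6], solves the single-user problem and truncates the requests, as is done for age of information in [7]. For finite-state restless bandits, optimality gaps exponentially small in $N$ are known under non-degeneracy and stability assumptions [8], [9]; see [10] for more general weakly coupled systems. These results keep $M/N$ fixed. They do not cover a band whose utilization tends to one, where the customary design reserves order $\sqrt N$ spare capacity [11].

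We solve the symmetric multi-user version of [5] asymptotically in this regime. Unless the power budget is at a vertex of the single-link curve, the spare bandwidth needed for an extra delay $\delta$ is logarithmic in $1/\delta$ and bounded uniformly in $N$. Truncation needs order $1/\delta$ in large systems. The reason is that a link inside a linear segment has a state in which sending and waiting are equally good. By coordinating these ties, the scheduler absorbs traffic fluctuations using the backlog that users already hold to save power. No attractor or stability condition is assumed.

Several ideas come from earlier work. Bounded spare capacity is the non-degenerate slowdown scaling of [12], and comparison with a pooled queue is standard in heavy traffic [13]. Control through an indifferent state appears in [8], [9], the use of two groups of users in [9], and following a simulated system in [14]. Steering a population through its minimum-phase linear response is used for electric loads in [15].

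Section II gives the model. Section III states the results and presents a converse and a matching policy. Section IV evaluates an example, and Section V concludes. The longer proofs are in the appendices.

*Notations:* We write $\wedge$ and $\vee$ for minimum and maximum, and $z^+=z\vee0$. Positive constants $c,C$ may change from line to line. They may depend on the single-link model and the budget, but not on $N$, $M$ or $\varepsilon$.

## II. System Model

### A. Network Model

Each of $N$ independent users has the link of [5] with an unlimited buffer. The arrivals $b_i[n]$ of user $i$ are i.i.d. Bernoulli with mean $\theta\in(0,1)$. Its channel $s_i[n]\in\{1,\dots,S\}$ is a stationary, irreducible and aperiodic Markov chain, independent of the arrivals. Sending a packet in state $s$ costs power $X_s$, where $X_1>\dots>X_S>0$.

With decisions $a_i[n]\in\{0,1\}$ and initially empty queues,

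$$l_i[n]=l_i[n-1]+b_i[n]-a_i[n]\ge0,\qquad \sum_{i=1}^Na_i[n]\le M.$$

A policy may be randomized and may use all arrivals and channel states up to the current slot. We assume $N\theta<M\le N$ and put

$$m=M-N\theta,\qquad \sigma^2=\theta(1-\theta),\qquad \kappa=2m/\sigma^2 .$$

### B. Problem Formulation

As in [5], delay is measured by the average queue length. Division by $\theta$ converts it to slots.

**Problem 1 (Multi-User Delay Optimal Scheduling).** Find

$$D_{N,M}(\mathcal E)=\inf\ \limsup_{T\to\infty}\frac1{NT}\,\mathbb E\sum_{n=1}^T\sum_{i=1}^Nl_i[n]$$

over all policies that satisfy

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{n=1}^Ta_i[n]X_{s_i[n]}\le\mathcal E\quad\text{for every }i.$$

The dedicated link has delay $D(\mathcal E)=D_{1,1}(\mathcal E)$. Let $p(y)$ be the infimum of its average power subject to average queue length at most $y$. Throughout, the budget is fixed and satisfies $p(\infty)<\mathcal E<p(0)$.

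## III. Problem Resolution

### A. Single-Link Structure

A *threshold rule* $L\in\mathbb Z_{\ge0}^S$ transmits when $q=l[n-1]+b[n]$ exceeds $L_{s[n]}$. A *stationary schedule* is a feasible, non-anticipating queue process $(l[n])_{n\in\mathbb Z}$ that has finite mean and is jointly stationary with the arrivals and the channel. Its power is $\mathrm{Pow}(l)=\mathbb E[a[n]X_{s[n]}]$.

**Lemma 1.** (i) For each $\lambda>0$ there are a number $g(\lambda)$ and a function $0\le\Gamma_\lambda(q,s,a)\le C_\lambda(1+q)$ such that every stationary schedule satisfies

$$F_\lambda(l):=\mathrm{Pow}(l)+\lambda\mathbb El-g(\lambda)=\mathbb E\Gamma_\lambda\ge0.\tag{1}$$

There are rules $L^-(\lambda)\le L^+(\lambda)$, with threshold zero in state $S$, such that $\Gamma_\lambda=0$ exactly when the link idles with $q\le L_s^+$ or transmits with $q>L_s^-$.

(ii) There are vertices $0=x_0<x_1<\cdots$ and slopes $\lambda_j\downarrow0$ such that, with $\Delta_j=\lambda_{j-1}-\lambda_j$,

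$$p(y)=p(0)-\lambda_0y+\sum_{j\ge1}\Delta_j(y-x_j)^+.\tag{2}$$

The point $(x_j,p(x_j))$ is attained by the stationary schedule $l^j$ of a threshold rule $L^j$. These schedules satisfy $0=l^0\le l^1\le\cdots$ almost surely and $F_{\lambda_j}(l^j)=0$, where $F_0=\mathrm{Pow}-p(\infty)\ge0$. If $\lambda_j>0$, then $\Delta_{j+1}>0$, and $l^j,l^{j+1}$ are the schedules of $L^-(\lambda_j),L^+(\lambda_j)$.

*Proof:* See Appendix A. The threshold form is that of [5]; we also need the identity (1) and the nesting. ∎

From now on $x=D(\mathcal E)$, so that $p(x)=\mathcal E$. Define $k$, $w$ and $r$ by

$$x_k<x\le x_{k+1},\qquad w=x_{k+1}-x,\qquad r=\Delta_{k+1}/\lambda_k\in(0,1].$$

Thus $w$ is the distance to the next vertex, and $w>0$ for all but countably many budgets.

### B. The Multi-User Tradeoff

**Theorem 1.** Let $N\to\infty$ and $\kappa\to\kappa_*\in(0,\infty)$. With $\xi$ exponential of mean one,

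$$D_{N,M}(\mathcal E)\to\min\Big\{y\ge\frac1{\kappa_*}:\ \mathbb E\,p\Big(y+\frac{\xi-1}{\kappa_*}\Big)\le\mathcal E\Big\}.$$

**Theorem 2.**

(a) If $m\to\infty$ and $m=o(N^{1/3})$, then

$$D_{N,M}(\mathcal E)-D(\mathcal E)=(1+o(1))\frac t\kappa,\quad\text{where }t\in(0,1)\text{ solves }te^{-t}=re^{-1-\kappa w}.$$

For $w>0$ the right side is asymptotic to $r\kappa^{-1}e^{-1-\kappa w}$. For $w=0$, $t$ is a constant.

(b) If $w>0$, $m\to\infty$ and $m=o(N)$, then

$$D_{N,M}(\mathcal E)-D(\mathcal E)=\exp\big(-(1+o(1))\,2mw/\sigma^2\big).$$

(c) If $w>0$, there are $c,m_1>0$ such that, for **all** $N$ and $M$ with $m\ge m_1$,

$$0\le D_{N,M}(\mathcal E)-D(\mathcal E)\le e^{-cm}.$$

*Proof:* Both theorems follow from Theorems 3 and 4 below. The calculation is in Appendix E. ∎

**Corollary 1.** Let $m^*(N,\delta)$ be the least spare bandwidth for which $D_{N,M}(\mathcal E)\le D(\mathcal E)+\delta$. If $w>0$, then $\sup_Nm^*(N,\delta)\le C\ln(1/\delta)$ for $\delta\le1/2$. As $\delta\to0$, both $\liminf_Nm^*$ and $\limsup_Nm^*$ are asymptotic to

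$$\frac{\sigma^2}{2w}\ln\frac1\delta\quad\text{if }w>0,\qquad\qquad\frac{\sigma^2t}{2\delta}\quad\text{if }w=0.$$

*Proof:* The first claim follows from Theorem 2(c) and the fact that $M=N$ loses nothing. For the second, take any sequence $\delta\to0$ and let $N$ grow sufficiently fast. Apply Theorem 2(a) with $m$ within one of $1\pm\rho$ times the stated value, and use monotonicity in $M$. Then let $\rho\to0$. ∎

Theorem 2(c) also extends to a fixed number of different user classes, each with $w>0$: divide the spare subchannels equally among the classes.

### C. Converse

Let $A[n]=\sum_ib_i[n]$ and $Y[n]=\sum_il_i[n]$. Let $W[n]=(W[n-1]+A[n]-M)^+$ be the stationary pooled queue. Then $W[0]=\sup_{u\ge0}S_u$, where $S_u=\sum_{v=0}^{u-1}(A[-v]-M)$. Put

$$Z_y=y+(W-\mathbb EW)/N.$$

It suffices to prove lower bounds for stationary systems. Given a policy with finite delay, shift time by a uniform element of $\{1,\dots,T\}$ and take a weak subsequential limit. Bounded mean queue lengths give tightness. The limit is stationary, feasible and non-anticipating, and neither its delay nor its powers are larger. In particular, (1) gives $D_{N,M}\ge D$.

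The first step extends (2) from a number $y$ to a process $l$ by a lattice argument in the style of [16].

**Lemma 2.** For every stationary schedule $l$ and every $J\ge1$,

$$\mathrm{Pow}(l)\ge p(0)-\lambda_0\mathbb El+\sum_{j=1}^J\Delta_j\,\mathbb E(l-l^j)^+ .$$

*Proof:* The constraints $l[n]\ge0$ and $0\le l[n-1]+b[n]-l[n]\le1$ are preserved by pointwise minima and maxima of schedules. Power is affine in the queue path. Since $F_{\lambda_j}(l^j)=0$, every stationary schedule $l'$ satisfies

$$F_{\lambda_j}(l')=F_{\lambda_j}(l'\wedge l^j)+F_{\lambda_j}(l'\vee l^j)\ge F_{\lambda_j}(l'\wedge l^j).$$

Write $c_j=\mathbb E(l-l^j)^+$. Taking $l'=l\wedge l^{j+1}$ and using the nesting gives

$$\mathrm{Pow}(l\wedge l^{j+1})\ge\mathrm{Pow}(l\wedge l^j)-\lambda_j(c_j-c_{j+1}).$$

Taking $l'=l$ gives $\mathrm{Pow}(l)\ge\mathrm{Pow}(l\wedge l^J)-\lambda_Jc_J$. Add this to the inequalities for $0\le j<J$. ∎

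The second step shows that no policy makes the total backlog less variable than $W$. It is a form of the optimality of base-stock rules [17].

**Lemma 3.** In a stationary system with $\mathbb EY<\infty$, we have $Y\ge W$, and $Y-\mathbb EY$ dominates $W-\mathbb EW$ in convex order.

*Proof:* Feasibility gives $Y[0]\ge Y[-u]+S_u$, hence $Y\ge W$. For $z\ge0$ let $\tau=\inf\{u:S_u>z\}$, so that $\{\tau<\infty\}=\{W[0]>z\}$. On $\{\tau=u\}$ we have $W[0]=W[-u]+S_u$. This event is independent of $(Y[-u],W[-u])$. Summing over $u$ gives

$$\mathbb E[(Y-W)\mathbf 1\{W>z\}]\ge(\mathbb EY-\mathbb EW)\Pr\{W>z\}.$$

Therefore $\mathbb E(Y-\mathbb EY+\mathbb EW-z)^+\ge\mathbb E(W-z)^+$. For $z<0$ the same inequality follows from Jensen's inequality. ∎

**Theorem 3.** Fix $J>k$. For $0<\varepsilon<1$ define

$$\Phi(z)=\mathcal E-\lambda_k(z-x)+\sum_{j=1}^k\Delta_j(x_j-\varepsilon-z)^++\sum_{j=k+1}^J\Delta_j(z-x_j-\varepsilon)^+ .$$

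If a policy has delay at most $y$, then $y\ge\mathbb EW/N$, and its power averaged over the users is at least $\mathbb E\Phi(Z_y)-Ce^{-c\varepsilon^2N}$.

*Proof:* Let $l_i^j$ be the schedule $l^j$ driven by user $i$, and let $\bar l^j=N^{-1}\sum_il_i^j$. Average Lemma 2 over the users and use

$$N^{-1}\sum_i(l_i-l_i^j)^+\ge(Y/N-\bar l^j)^+ .$$

For $j\le k$, rewrite the right side as $Y/N-\bar l^j+(\bar l^j-Y/N)^+$. The $l_i^j$ are bounded and independent over $i$, so Hoeffding's inequality gives $\mathbb E(|\bar l^j-x_j|-\varepsilon)^+\le Ce^{-c\varepsilon^2N}$. The average power is therefore at least $\mathbb E\Phi(Y/N)-Ce^{-c\varepsilon^2N}$. Since $\Phi$ is convex and nonincreasing, Lemma 3 completes the proof. ∎

### D. A Matching Policy

The converse suggests keeping the total backlog equal to a constant plus $W[n]$. Doing so uses $W[n-1]+A[n]-W[n]\le M$ subchannels, so the bandwidth constraint holds automatically.

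Most users are *carriers*. They follow vertex rules whose mean backlogs add up to approximately the target. A fraction of order $\varepsilon$ are *regulators*. They cancel the remaining error exactly, using only actions with $\Gamma_{\lambda_k}=0$. After a rare tracking failure, the scheduler empties all queues and resumes.

**Theorem 4.** Fix $J>k$, $m_0>0$ and $\bar y<\infty$. There are $c,C>0$ with the following property. Suppose that

$$N\ge C,\qquad \frac{C\ln N}{\sqrt N}\le\varepsilon\le c,\qquad m_0\le m\le\varepsilon N,\qquad \frac{\mathbb EW}N+C\varepsilon\le y\le\bar y.$$

Put $\eta=\exp(C\ln^2N-c\varepsilon^2N)$. Then some policy has delay at most $y+\eta$, and each user's power is at most

$$\mathbb E\,p(Z_y\wedge x_J)+C\varepsilon\,\mathbb E\big[(1+Z_y)\mathbf 1\{Z_y\notin[x_k+C\varepsilon,\,x_{k+1}-C\varepsilon]\}\big]+\eta.\tag{3}$$

*Proof:* See Appendices C and D. ∎

The second term of (3) is charged only when the backlog is near an end of the segment or outside it. This allows the bounds to match even when the loss is exponentially small.

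### E. Comparison with Truncation

**Proposition 1.** Suppose each user requests transmission according to an optimal single-link mixture of $L^k$ and $L^{k+1}$, randomized privately either once or independently in each slot. Suppose the scheduler can only grant or refuse requests. If $N\to\infty$ with $0<m_0\le m=o(N^{1/3})$, the delay is at least $D(\mathcal E)+(1-o(1))/\kappa$.

*Proof:* A threshold update is monotone in the queue length. Hence each queue dominates its untruncated copy. If $Y^*$ is the sum of these copies, then

$$Y[n]\ge\max_{0\le u\le N^2}\Big(Y^*[n-u]+\sum_{v=0}^{u-1}(A[n-v]-M)\Big).$$

The copies are independent and bounded, so $\mathbb E\min_{u\le N^2}Y^*[n-u]\ge Nx-C\sqrt{N\ln N}$ for large $n$. Also $\mathbb ES_u^+\le Nu\,e^{-2m^2u/N}$, which gives $\mathbb E\max_{u\le N^2}S_u=\mathbb EW-o(1)$. Finally, $\mathbb EW\sim N/\kappa$ by Lemma 4 in Appendix B. ∎

## IV. Numerical Example

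Take $\theta=1/2$, powers $(X_1,X_2)=(4.5,0.5)$, and a channel that changes state with probability $1/4$. By Lemma 1 only the rules $(j,0)$ matter.

Under rule $(j,0)$, the balance equations give the pair $(l[n-1],s[n])$ probability $1/(j+2)$ at $(j,1)$ and at $(0,2)$. Every other pair with $0\le l\le j$ has half that probability. Therefore

$$x_j=\frac j2,\qquad p(x_j)=\frac14+\frac2{j+2}.$$

For $\mathcal E=5/6$ we obtain $D(\mathcal E)=3/4$, $w=1/4$, $r=2/5$ and $\kappa=8m$. The table evaluates Theorem 1 and Proposition 1 as even $N\to\infty$. The entries are computed from the formulas, not simulated.

| Spare subchannels $m$ | Optimal extra delay | Lower bound for truncation |
|---|---|---|
| 1 | $2.6\times10^{-3}$ | $1/8$ |
| 2 | $1.7\times10^{-4}$ | $1/16$ |
| 4 | $1.5\times10^{-6}$ | $1/32$ |

In this limit, truncation needs at least $8\times10^4$ spare subchannels to match what optimal scheduling achieves with four.

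## V. Conclusion

For many identical users with Bernoulli arrivals and single-packet transmissions, the single-link curve determines the optimal tradeoff on a nearly saturated band. Channel memory enters the limiting formulas only through that curve. Away from its vertices, the delay caused by sharing decays exponentially in the number of spare subchannels, uniformly in the number of users. Our policy is designed for asymptotic analysis, and its constants are not optimized. Whether a plain index policy attains the same limits remains open.

## References

[1] R. Berry and R. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[2] M. Wang, J. Liu, W. Chen and A. Ephremides, "Joint queue-aware and channel-aware delay optimal scheduling of arbitrarily bursty traffic over multi-state time-varying channels," arXiv:1807.10128.

[3] X. Chen, W. Chen, J. Lee and N. Shroff, "Delay-optimal buffer-aware scheduling with adaptive transmission," arXiv:1609.03260.

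[4] X. Zhao, W. Chen, J. Lee and N. Shroff, "Delay-optimal and energy-efficient communications with Markovian arrivals," arXiv:1908.11797.

[5] W. Zhan, H. Tang and J. Wang, "Delay optimal cross-layer scheduling over Markov channels with power constraint," arXiv:2009.13048.

[6] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, 1988.

[7] H. Tang, J. Wang, L. Song and J. Song, "Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels," arXiv:1912.05947.

[8] N. Gast, B. Gaujal and C. Yan, "Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality," *Math. Oper. Res.*, 2024.

[9] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption," arXiv:2405.17882.

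[10] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132.

[11] J. van Leeuwaarden, B. Mathijsen and B. Zwart, "Economies-of-scale in resource sharing systems: Tutorial and partial review of the QED heavy-traffic regime," arXiv:1706.05397.

[12] R. Atar, "A diffusion regime with nondegenerate slowdown," *Oper. Res.*, 2012.

[13] J. M. Harrison and M. López, "Heavy traffic resource pooling in parallel-server systems," *Queueing Syst.*, 1999.

[14] Y. Hong, Q. Xie, Y. Chen and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," *NeurIPS*, 2023.

[15] S. Meyn, P. Barooah, A. Bušić, Y. Chen and J. Ehren, "Ancillary service to the grid using intelligent deferrable loads," *IEEE Trans. Autom. Control*, 2015.

[16] D. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 1978.

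[17] A. Federgruen and P. Zipkin, "An inventory model with limited production capacity and uncertain demands I," *Math. Oper. Res.*, 1986.

[18] S. Ross, "Bounds on the delay distribution in GI/G/1 queues," *J. Appl. Probab.*, 1974.

[19] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.

## Appendix A: Proof of Lemma 1

**Part (i).** Let $V_\alpha(l,s)$ be the optimal $\alpha$-discounted cost, with costs $\lambda l+X_sa$, from the end of a slot. Value iteration shows that it is convex and nondecreasing in $l$. Three comparisons bound it uniformly in $\alpha$:

- An extra packet can be sent in the first idle slot, which comes no later than the $l$-th slot without an arrival. Thus $V_\alpha(l,s)-V_\alpha(l-1,s)\le C_\lambda(1+l)$.
- Forwarding each arrival until the channel reaches $s'$ gives $V_\alpha(l,s)-V_\alpha(l,s')\le C_\lambda(1+l)$.
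- Forwarding every arrival gives $(1-\alpha)V_\alpha(0,s)\le X_1$.

Along a subsequence $\alpha\to1$ we obtain $g=g(\lambda)$ and a function $V$ that is convex and nondecreasing in $l$ and obeys the same difference bounds. With $q=l+b$ and $V(-1,\cdot)=\infty$, it satisfies

$$V(l,s)+g=\lambda l+\mathbb E\min_{a\in\{0,1\}}\{X_{s'}a+V(q-a,s')\}.\tag{4}$$

Let $\Gamma_\lambda(q,s',a)$ be the excess of action $a$ over this minimum. Writing $V_n=V(l[n],s[n])$, every policy satisfies

$$\mathbb E\big[X_{s[n]}a[n]+\lambda l[n-1]-g\big]=\mathbb E\Gamma_\lambda-\mathbb E[V_n-V_{n-1}].\tag{5}$$

For a stationary schedule, $V_n-V_{n-1}$ is an integrable increment of a stationary sequence, so its mean is zero. This proves (1).

Put $d(l,s)=V(l,s)-V(l-1,s)$, with $d(0,s)=-\infty$. Differencing (4) gives

$$d(l,s)=\lambda+\mathbb E\,\mathrm{median}\{d(q-1,s'),\,X_{s'},\,d(q,s')\},\qquad l\ge1.$$

Thus $d_l=\min_sd(l,s)$ satisfies $d_1\ge\lambda+(d_1\wedge X_S)$ and $d_l\ge\lambda+d_{l-1}$. Hence $d_l\ge X_S+\lambda l$. The required thresholds are

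$$L_s^-=\#\{l\ge1:d(l,s)<X_s\},\qquad L_s^+=\#\{l\ge1:d(l,s)\le X_s\}.$$

They are at most $X_1/\lambda$ and vanish at $s=S$.

**Part (ii).** Consider rules with thresholds at most $K$ and $L_S=0$. A *flush* is a run of slots without arrivals that contains $K$ visits to state $S$. It empties every queue in $[0,K]$. The time since the last complete flush began has an exponential tail. So each such rule has a unique stationary schedule, determined by the past arrivals and channel states. A queue started empty merges with this schedule.

By (i), on every $[\lambda',\infty)$ with $\lambda'>0$, $g$ is the minimum of finitely many lines $\mathrm{Pow}+\lambda\mathbb El$ belonging to these rules. Let $\lambda_0>\lambda_1>\cdots$ be its breakpoints, and put $\lambda_{-1}=\infty$. Let $L^j$ attain $g$ on $(\lambda_j,\lambda_{j-1})$, and let $x_j$ be the slope there. For large $\lambda$ all thresholds vanish, so $l^0=0$.

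Inequality (1) and the stationary reduction in Section III-C bound $p$ from below. A lottery between adjacent rules attains that bound, which proves (2). If there are finitely many breakpoints, set the remaining $\lambda_j$ to zero and continue the list by repeatedly adding one to all thresholds. This adds one to the stationary queue and leaves the power unchanged.

Finally let $\lambda_j>0$. Both $l^j$ and $l^{j+1}$ have $\Gamma_{\lambda_j}=0$ almost surely. By induction from a flush, they lie between the schedules of $L^-(\lambda_j)$ and $L^+(\lambda_j)$. The means of these two schedules are supergradients of $g$ at $\lambda_j$, so they lie in $[x_j,x_{j+1}]$. The two schedules must therefore equal $l^j$ and $l^{j+1}$, which also proves the nesting. ∎

## Appendix B: The Pooled Queue

**Lemma 4.** For large $N$ and $0<m\le cN$, there is $\kappa'=\kappa(1+O(m/N))$ such that, for all $z\ge0$,

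$$e^{-\kappa'z-C(m/\sqrt N+m^2/N)}\le\Pr\{W>Nz\}\le e^{-\kappa'z}.$$

*Proof:* We use the classical overshoot argument [18]. Let $\gamma>0$ solve $\mathbb Ee^{\gamma(A-M)}=1$. Taylor expansion shows that $\kappa'=N\gamma$ has the stated form. If $\tau$ is the first passage of $S_u$ above $Nz$, exponential tilting gives $\mathbb E[e^{\gamma S_\tau};\tau<\infty]=1$. This proves the upper bound.

The binomial law is log-concave, so the law of $A-u$ given $A>u$ decreases stochastically in the integer $u$. Put $u_0=\lceil N\theta\rceil\le M$, for which $\Pr\{A>u_0\}\ge1/3$. Conditioning on the walk before its last step gives

$$\mathbb E[e^{\gamma(S_\tau-Nz)}\mid\tau<\infty]\le\mathbb E[e^{\gamma(A-u_0)}\mid A>u_0]\le1+C\gamma\sqrt N\,e^{C\gamma^2N}.$$

This proves the lower bound. ∎

## Appendix C: Emptying the System

**Lemma 5.** Let $m\ge m_0>0$ and let $N$ be large. From total backlog $Y_0$, some feasible policy empties all queues simultaneously. The expected sum of backlogs and transmissions until then is at most $(1+Y_0)^2e^{C\ln^2N}$.

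*Proof:* Reduce $M$ so that $m<m_0+1$. Rank the users by $l_i[n-1]$, breaking ties at random, and serve the first $M$ that have a packet.

Since $\sum_il_ia_i\ge(M/N)Y$, the drift of $\sum_il_i^2$ is at most $N-2m_0Y/N$. The expected accumulated backlog before reaching $\{Y\le N^2/m_0\}$ is therefore at most $NY_0^2/m_0$. We show that from this set the system empties within $2N^4$ slots with probability at least $e^{-C\ln^2N}$.

Put $v_i=l_i-Y/M$. Its increments are bounded by a constant. If $v_i>0$, user $i$ is served, and the drift of $v_i$ is at most $-(1-\theta)+m/M\le-c$. The exponential drift bound [19] gives $\mathbb Ee^{cv_i[n]}\le\rho^ne^{cv_i[0]}+C$ for a constant $\rho<1$. Hence, with probability at least $3/4$,

$$\max_iv_i[n]\le C\ln N\quad\text{for all }n\in[CN^2,N^4].\tag{6}$$

If $B$ queues are nonempty, the next slot has $M\wedge(B+\mathrm{Bin}(N-B,\theta))$ departures. While $B\ge B_0:=C\sqrt{N\ln N}$, Hoeffding's inequality makes the drift of $Y$ at most $-m_0/2$. At the start of the interval in (6), $Y\le CN^3$. So $B<B_0$ occurs in that interval with probability at least $3/4$. When (6) also holds, at that time $Y\le B_0(Y/M+C\ln N)$, and hence $\max_il_i\le C\ln N$.

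Over the next $C'\ln N$ slots, with $C'$ large, consider two events:

- $A[n]\le M-B_0$ in every slot. This has probability at least $e^{-C\ln^2N}$.
- Every user has at least $\max_il_i$ slots without an arrival. This has probability at least $1/2$.

Both events are decreasing in the independent arrivals, so by Harris's inequality their joint probability is at least the product. On their intersection every user with a packet is served in every slot, and all queues empty.

Each attempt, including the return to $\{Y\le N^2/m_0\}$, has expected cost $N^{O(1)}$. The expected number of attempts is at most $e^{C\ln^2N}$. Transmissions add at most a factor $N$, since $Y\ge1$ until the system empties. ∎

## Appendix D: Proof of Theorem 4

We construct a simulated *plan* that rarely violates the bandwidth constraint, and then execute it feasibly. Write $\lambda=\lambda_k$ and $\Gamma=\Gamma_\lambda$.

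### 1) The plan

Choose $L^k=L^-(\lambda)$ and $L^{k+1}=L^+(\lambda)$. If the list in Lemma 1 was continued by shifts, lower $J$ to the last true vertex when necessary; this does not change (3). Thus $L^j_S=0$ for $j\le J$. Let $K\ge1$ bound all these thresholds.

In this appendix put $h_j=(j-J)^+$, and for $j>J$ redefine $L^j=L^J+h_j$, $l^j=l^J+h_j$ and $x_j=x_J+h_j$. The thresholds and stationary queue of rule $j$ lie in $[h_j,h_j+K]$. By (1), its mean value of $\Gamma$ is $\psi(x_j)$, where

$$\psi(z)=p(z\wedge x_J)+\lambda z-g(\lambda)\ge0.$$

Let $\Lambda$ be the piecewise linear function with $\Lambda(x_j)=j$. Both $\psi$ and $\Lambda$ are Lipschitz.

Pass from $L^k$ to $L^{k+1}$ by raising one threshold by one at a time. At some step, from $L$ to $L+\mathbf e_{s^*}$, the stationary schedule changes. The pre-transmission state $z^*=(L_{s^*}+1,s^*)$ therefore has positive stationary probability under $L$. The *base rule* follows $L$, except that it idles with probability $1/2$ at $z^*$. All its actions have $\Gamma=0$. Let $x_*$ be its stationary mean queue length.

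Divide time into epochs of $H=\lceil e^{c_1\varepsilon^2N}\rceil$ slots, numbered $1,\dots,H$ within each epoch. At the start of an epoch, label the users at random. Make $n_0=\lceil C_1\varepsilon N\rceil$ of them regulators and the other $N'=N-n_0\ge N/2$ carriers. The constants $c_1,C_1$ are chosen below.

Sample a fictitious stationary past, conditionally on the current channel states. Together with the actual arrivals and channels, it defines stationary processes $W[n]$ and $l_i^j[n]$. With an independent $\upsilon$ uniform on $[0,1]$, define the target and the carrier level by

$$T[n]=\lfloor Ny-\mathbb EW+\upsilon\rfloor+W[n],\qquad \ell[n]=\frac{Ny-\mathbb EW+W[n]-n_0x_*}{N'}\ge0.$$

Carrier $i\in\{1,\dots,N'\}$ uses the rule with index

$$j_i[n]=\lfloor\Lambda(\ell[n])+(i-1)/N'\rfloor,$$

and starts from the stationary queue of rule $j_i[0]$.

Regulators start from the stationary queue of the base rule and follow $L$ outside $z^*$. The number that idle at $z^*$ is chosen to bring the total planned backlog as close as possible to $T[n]$. Queue lengths in Steps 2–4 refer to the plan.

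### 2) The carriers track approximately

Assume that $|A[n]-N\theta|\le\varepsilon N$ throughout the epoch. Then $\Lambda(\ell[n])$ changes by at most $\beta=C\varepsilon$ per slot, where we take $C\ge1$. Put $\beta_0=(\theta\wedge(1-\theta))/2$, and take $\varepsilon$ small enough that $\beta\le\beta_0/2$.

Fix a slot $n$. Let $U_i$ be the least positive integer $U$ with the following two properties:

- For every $u\ge U$, user $i$ has at least $\beta_0u$ slots with an arrival and at least $\beta_0u$ without one among the last $u$ slots.
- Its slots $n-v_0+1,\dots,n-1$ contain a flush, where $v_0=\lfloor\beta_0U/2\rfloor-1$.

The $U_i$ are i.i.d. with an exponential tail. Let $\omega_i$ be the distance from $\Lambda(\ell[n])+(i-1)/N'$ to the nearest integer. Write $j=j_i[n]$ and $h=h_j$.

*Claim.* We always have $|l_i[n]-l_i^j[n]|\le K+1+U_i$. If $\beta U_i<\omega_i$, the state and action of carrier $i$ in slot $n$ agree with those of $l_i^j$.

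To prove this, take $v\in\{0,v_0\}$ with $v\le n$. Let $n-u$ be the last idle slot not later than $n-v$, or slot $0$ if there is none. Then $l_i[n-u]\le h+K+1+\beta u$. From there until slot $n-v$, the queue never increases, and it decreases whenever there is no arrival. If $u\ge U_i$, this gives

$$l_i[n-v]\le h+K+1+\beta u-(\beta_0u-v)\le h+K.$$

If $u<U_i$, it gives $l_i[n-v]\le h+K+1+U_i$. This improves to $h+K$ when the index has been constant over the last $U_i$ slots. Using the last transmitting slot instead gives the corresponding lower bounds $h$, $h-1-U_i$ and $h$. Taking $v=0$ proves the first assertion.

If $\beta U_i<\omega_i$, the index is constant from slot $(n-U_i)^+$ to slot $n$. For $n\le U_i$, agreement follows from the initialization. Otherwise $l_i[n-v_0]\in[h,h+K]$, and the flush merges the two queues. This proves the claim.

Order the carriers by increasing $\omega_i$. Only $O(N)$ orderings are possible, and the value in position $d$ is at least $(d-1)/(2N)$. For each fixed ordering, independence gives

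$$\mathbb E\exp\Big(c\sum_d(K+1+U_{(d)})\mathbf 1\Big\{U_{(d)}\ge\frac{d-1}{2\beta N}\Big\}\Big)\le\prod_d\big(1+Ce^{-c(d-1)/(\beta N)}\big)\le e^{C\beta N}.$$

By Markov's inequality and a union bound over orderings,

$$\sum_i(K+1+U_i)\mathbf 1\{\beta U_i\ge\omega_i\}\le C\varepsilon N\tag{7}$$

except with probability $CNe^{-\varepsilon N}$.

Next, for each $j\le J$ and each initial segment of carriers, count the reference processes $l_i^j$ in each pre-transmission state. All these counts are within $\varepsilon N$ of their means, except with probability $CNe^{-2\varepsilon^2N}$. These union bounds cover every possible value of $W[n]$, so its dependence on the users is harmless.

At most two indices are in use in a slot, one on an initial segment and one on its complement. Moreover, $\sum_ix_{j_i}=N'\ell+O(1)$ and $\sum_i\psi(x_{j_i})=N'\psi(\ell)+O(1)$. Combining the counts with the claim, (7) and $\Gamma\le C(1+q)$ gives

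$$\Big|\sum_{\text{carriers}}l_i[n]-N'\ell[n]\Big|\le C\varepsilon N,\tag{8}$$

$$\sum_{\text{carriers}}\Gamma_i[n]\le\big(N'\psi(\ell[n])+C\varepsilon N(1+\ell[n])\big)\,\mathbf 1\{\ell[n]\notin[x_k,x_{k+1}]\}.\tag{9}$$

The indicator is justified because $L^k$ and $L^{k+1}$ have $\Gamma=0$ in every state. The constants in this step do not depend on $C_1$.

### 3) The regulators make tracking exact

Let $\mathbf Q$ be the transition matrix of the base rule on pre-transmission states with $q\le K+1$. By flushing and aperiodicity of the channel, $(0,S)$ is reachable from every state in any sufficiently large number of steps. Hence $\mathbf Q^u$ converges geometrically to a matrix with identical rows $\mu$. Since $z^*$ is reachable from $(0,S)$, we have $\mu(z^*)>0$.

Let the row vector $\nu[n]$ count the regulators in each state. Write the number that idle at $z^*$ as $\nu[n](z^*)/2+\chi[n]$. Let $\mathbf v$ be the next-state law after idling at $z^*$ minus that after transmitting. The conditional mean of $\nu[n+1]$ is $\nu[n]\mathbf Q+\chi[n]\mathbf v$, so

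$$\nu[n]=n_0\mu+\zeta[n]+\sum_{u=1}^{n-1}\chi[n-u]\,\mathbf v\mathbf Q^{u-1}.\tag{10}$$

Here $\zeta[n]$ is the propagated initial and transition noise. Each of its coordinates is a sum of martingale differences, one per regulator and slot. Those from $u$ slots earlier are bounded by $Ce^{-cu}$. Whatever controls are used, Azuma's inequality gives $\|\zeta[n]\|_\infty\le\varepsilon N$ except with probability $Ce^{-c\varepsilon^2N}$.

Let the column vector $\varphi$ give the mean post-transmission queue under the base rule. The regulators' total backlog is

$$\nu[n]\varphi+\chi[n]=n_0x_*+\zeta[n]\varphi+\sum_{u=0}^{n-1}\pi_u\,\chi[n-u],\tag{11}$$

where $\pi_0=1$ and $\pi_u=\mathbf v\mathbf Q^{u-1}\varphi$ for $u\ge1$. We show that this filter has a stable inverse.

Run two queues under the base rule from post-transmission lengths $L_{s^*}$ and $L_{s^*}+1$ in channel state $s^*$. Give them common arrivals and channels, and common coins choosing between $L$ and $L+\mathbf e_{s^*}$. Their difference is one until a merging time $\tau\ge1$, and zero afterwards. Flushing gives $\tau$ an exponential tail. Thus $\pi_u=\Pr\{\tau>u\}$, and

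$$\Pi(z):=\sum_{u\ge0}\pi_uz^u=\frac{1-\mathbb Ez^\tau}{1-z}$$

is analytic in a disc of radius greater than one.

Take any possible channel path of length $u$ from $s^*$ back to $s^*$, and let all coins select $L$. In its first $u-1$ slots, let a packet arrive exactly when $L_s\le L_{s^*}$. Both queues then keep their lengths. With no arrival in the last slot, they merge. So the support of $\tau$ contains every return length of $s^*$, and its greatest common divisor is one.

It follows that $\mathbb Ez^\tau\ne1$ for $|z|\le1$, $z\ne1$. Also $\Pi(1)=\mathbb E\tau>0$. Therefore $\Pi$ has no zero in the closed unit disc, and the coefficients of $1/\Pi$ are absolutely summable.

Let $\mathcal G$ be the event that all the concentration bounds in Steps 2 and 3 hold throughout the epoch. For small $c_1$, a union bound gives $\Pr\{\mathcal G^c\}\le CNe^{-c\varepsilon^2N}$.

We prove by induction that on $\mathcal G$ the total planned backlog equals $T[n]$ for $1\le n\le H$. Suppose this holds before slot $n$, and let $\chi[n]$ be the value needed in slot $n$. The corresponding number of idlers is an integer. By (8) and (11), the convolution $\pi*\chi$ is bounded by $C\varepsilon N$ up to slot $n$. The stable inverse gives $\max_{u\le n}|\chi[u]|\le C\varepsilon N$. Then (10) gives

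$$\nu[n](z^*)\ge n_0\mu(z^*)-C\varepsilon N\ge2|\chi[n]|$$

if $C_1$ is large enough. The required number of idlers thus lies between $0$ and $\nu[n](z^*)$, which completes the induction.

Consequently, on $\mathcal G$ the plan uses at most $M$ subchannels in each of slots $2,\dots,H$.

### 4) Cost of the plan

No planned queue exceeds $\Theta=K+1+\max_{0\le n\le H}\Lambda(\ell[n])$. Lemma 4 and $\ln H\le N$ give $\mathbb E\Theta^4\le CN^4$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $\eta$ to the average backlog and to the average of $\Gamma$. Since $\mathbb ET[n]=Ny$, the planned delay is within $\eta$ of $y$.

Put $Z=y+(W[n]-\mathbb EW)/N$. Then $|\ell[n]-Z|\le C\varepsilon(1+Z)$. Regulators have $\Gamma=0$, so by (9) the mean of $\Gamma$ per user is at most

$$\mathbb E\psi(Z_y)+C\varepsilon\,\mathbb E\big[(1+Z_y)\mathbf 1\{Z_y\notin[x_k+C\varepsilon,x_{k+1}-C\varepsilon]\}\big]+\eta.$$

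Average (5) over the epoch. Since $V$ grows at most quadratically, the boundary terms are at most $N^{O(1)}/H$. As $\mathbb E\psi(Z_y)=\mathbb Ep(Z_y\wedge x_J)+\lambda y-g(\lambda)$, the planned power satisfies (3), after adjusting the constants in $\eta$.

### 5) Feasible execution

Call a slot an *alarm* if it begins an epoch or if the plan uses more than $M$ subchannels in it.

In normal operation, a real user transmits when its planned copy does and it has a packet. This keeps each real queue no larger than its planned queue. At an alarm during normal operation, the scheduler idles for that slot and then runs Lemma 5 until all real queues are empty. It then resumes normal operation, and the domination holds again. The simulation of the plan continues throughout.

The expected total cost of the recoveries begun in one epoch is at most

$$e^{C\ln^2N}\big(\mathbb E\Theta^2+H\,\mathbb E[\Theta^2\mathbf 1_{\mathcal G^c}]\big)\le H\eta,$$

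again after adjusting constants. The real policy is therefore feasible and has the stated costs. The random labels make the expected powers of all users equal. ∎

## Appendix E: Proofs of Theorems 1 and 2

**Theorem 1.** By Lemma 4, $W/N$ converges in distribution to $\xi/\kappa_*$, with uniformly exponential tails. For $y\ge1/\kappa_*$ put $\bar p(y)=\mathbb Ep(y+(\xi-1)/\kappa_*)$.

Take $\varepsilon=N^{-1/3}$. Both $\Phi(z)$ and $p(z\wedge x_J)$ differ from $p(z)$ by at most $C\varepsilon+\lambda_Jz$. Let $N\to\infty$ and then $J\to\infty$. For each $y>1/\kappa_*$, the power bounds of Theorems 3 and 4 both tend to $\bar p(y)$. Delays below $1/\kappa_*$ are eventually infeasible by Theorem 3.

The function $\bar p$ is convex and nonincreasing, with limit $p(\infty)<\mathcal E$. It is therefore strictly below $\mathcal E$ to the right of the minimum in Theorem 1, and strictly above $\mathcal E$ to its left. This proves the limit.

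**Theorem 2.** Take $J=k+2$. For parts (a) and (b), put $\varepsilon^2=C_2(m+\ln^2N)/N$. Choose $C_2$ so large that the additive errors in Theorems 3 and 4 are at most $e^{-\kappa(w+1)}$.

Let $y=x+u/\kappa$ with $0\le u<1$, and put $B(v)=\mathbb E(Z_y-x_{k+1}-v)^+$. Eventually $Z_y\ge x-1/\kappa'>x_k+C\varepsilon$ surely. By Theorem 3, delay $y$ requires power at least

$$\mathcal E-\lambda_ku/\kappa+\Delta_{k+1}B(\varepsilon)-e^{-\kappa(w+1)}.\tag{12}$$

By Theorem 4 and Lemma 4, delay $y+\eta$ is achievable with power at most

$$\mathcal E-\lambda_ku/\kappa+\Delta_{k+1}B(0)+C\,B(x_{k+2}-x_{k+1})+C\varepsilon e^{-\kappa'(w-1/\kappa-C\varepsilon)}+\eta.\tag{13}$$

*(a)* Here $\kappa'-\kappa\to0$ and $\kappa\varepsilon\to0$. For $u$ bounded away from one, Lemma 4 gives

$$B(0)\sim B(\varepsilon)\sim\kappa^{-1}e^{u-1-\kappa w}.$$

The remaining error terms are of smaller order. Both (12) and (13) thus have the form

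$$\mathcal E+\frac{\lambda_k}\kappa\big[(1+o(1))\,re^{u-1-\kappa w}-u\big].$$

The root $t$ is bounded away from one. Indeed, $t\to0$ if $w>0$. If $w=0$, the assumption $\mathcal E>p(\infty)$ forces $\lambda_{k+1}>0$, and hence $r<1$.

At $u=(1\pm\rho)t$, the bracket equals $t[(1+o(1))e^{\pm\rho t}-(1\pm\rho)]$. For small fixed $\rho>0$, it is eventually negative for the upper sign and positive for the lower sign. Since $\eta=o(t/\kappa)$, part (a) follows.

*(b)* Now $\varepsilon\to0$. Lemma 4 shows that $B(0)$ and $B(\varepsilon)$ equal $e^{-\kappa(w+o(1))}$, and that the error terms in (13) are at most of this order. Fix $0<\rho<w\wedge1$. For $u/\kappa=e^{-\kappa(w-\rho)}$, (13) is eventually below $\mathcal E$. For $u/\kappa=e^{-\kappa(w+\rho)}$, (12) is eventually above $\mathcal E$. This proves part (b).

*(c)* Take instead a small constant $\varepsilon$ with $C\varepsilon<(w\wedge(x-x_k))/4$. Choose $c_2$ small and $m_2$ large. For $m_2\le m\le c_2N$, Theorem 4 applies, $\kappa'\ge\kappa/2$ and $\eta\le e^{-\kappa w}$. The last four terms of (13) then total at most $Ce^{-\kappa w/4}$. Taking $u/\kappa=C'e^{-\kappa w/4}$ with $C'$ large meets the power budget and gives extra delay at most $e^{-cm}$.

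If $m>c_2N$, reduce $M$ until the spare bandwidth lies in $(c_2N-1,c_2N]$. Since $N\ge m\ge m_1$, the new spare bandwidth is at least $m_2\vee(c_2m/2)$ when $m_1$ is large. The previous bound applies with a smaller $c$. The lower bound $D_{N,M}\ge D$ was shown in Section III-C. ∎
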